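# A short regret analysis of Thompson sampling with partially specified queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with partially specified queries, a learner fixes some input variables of a black-box function, and the others are drawn at random. Hayashi, Honda, and Kashima (2022) bounded the Bayes regret of their algorithm for an unknown product input distribution by $O(\sqrt{dT\log T}(\sqrt{\gamma_T}+\sqrt{m\log T}))$. We give a short proof of this theorem for the same algorithm, exploration parameter, and assumptions, with explicit constants. The regret splits exactly into two terms. We bound the first by rounding each input to the point of smallest posterior variance in its grid cell, and the second by comparing the exploration parameter with a single random variable. The proof needs no confidence bounds for the function, no Lipschitz estimate for the posterior standard deviation, and no Dvoretzky–Kiefer–Wolfowitz inequality.

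**Keywords** Bayesian optimization · Thompson sampling · regret analysis

## 1 Introduction

Bayesian optimization (BO) seeks the maximum of an unknown function from a small number of noisy evaluations, usually under a Gaussian process (GP) prior. In some applications, only part of the input can be chosen. For instance, a customer may prescribe a few dimensions of a component and learn the others on delivery. Hayashi et al. (2022) modeled this situation as BO with partially specified queries (BOPSQ). They designed two Thompson sampling algorithms, TSPSQ-KNOWN and TSPSQ-UNKNOWN, for known and unknown input distributions.

Their main result, Theorem 2 of that paper, bounds the regret of TSPSQ-UNKNOWN. Its proof splits the regret into seven terms and splits two of those again, into four and three parts. The length has two sources. The first is the continuous domain: the function, its posterior sample, and an upper confidence bound (UCB) must all be moved to a grid and back. The second is that the posterior sample and the empirical input distribution depend on the same data.

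We handle each source with one observation. First, the grid exists only in the analysis, so its points may depend on the past. If each cell is represented by its point of smallest posterior variance, rounding cannot increase the variance. Second, the errors caused by the empirical distribution are bounded, for all queries at once, by the algorithm's own bonus with its coefficient replaced by one random variable. A union bound controls this variable whatever the dependence.

Our contributions are as follows:

1. We prove the regret bound of TSPSQ-UNKNOWN at full strength from a two-term identity. Apart from GP regression and elementary probability, the only result used without proof is Hoeffding's lemma.
2. The first half of the argument proves the bound of TSPSQ-KNOWN. For standard Thompson sampling, it removes the kernel-specific Lipschitz lemma used by Takeno et al. (2024).

Section 2 recalls the necessary facts on GPs, and Sect. 3 describes BOPSQ. Section 4 states the algorithms and their bounds. Section 5 compares the proof with earlier ones, and Sect. 6 concludes. The proofs are completed in Appendices A and B.

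## 2 Review of Bayesian optimization

Let $f\sim\mathcal{GP}(0,k)$ have continuous paths on a compact set $\mathcal X$, with $k\le1$. An evaluation at $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Suppose that the inputs depend on $f$ only through earlier observations. Then the posterior after $t$ evaluations is a GP (Rasmussen and Williams 2006) with the continuous variance function

$$\sigma_t^2(x)=k(x,x)-k_x^\top(G_t+\sigma^2\mathrm{Id})^{-1}k_x\in[0,1],$$

where $G_t=(k(x_r,x_s))_{r,s\le t}$ and $k_x=(k(x_s,x))_{s\le t}$. The maximum information gain is

$$\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det(\mathrm{Id}+\sigma^{-2}G_T).$$

Srinivas et al. (2012) observed that every input sequence satisfies

$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C\gamma_T,\qquad C=\frac{2}{\log(1+\sigma^{-2})}.\tag{1}$$

Indeed, successive Schur complements give $\det(\mathrm{Id}+\sigma^{-2}G_T)=\prod_t(1+\sigma^{-2}\sigma_{t-1}^2(x_t))$, and concavity gives $\log(1+\sigma^{-2}v)\ge v\log(1+\sigma^{-2})$ for $v\in[0,1]$.

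## 3 Problem setting

### 3.1 Notation

The domain $\mathcal X=\prod_{i=1}^d\mathcal X^{(i)}\subset[0,1]^d$ is compact. A nonempty family $\mathcal I\subset2^{[d]}$ lists the sets of variables that can be controlled. Put $\bar I=[d]\setminus I$ and $m=\max_{I\in\mathcal I}|\bar I|$. A *query* $q=(I,x^I)$ consists of a set $I\in\mathcal I$ and values $x^I\in\prod_{i\in I}\mathcal X^{(i)}$. We write $u_+=\max\{u,0\}$.

For a function $h$, let $L_j(h)=\sup_x|\partial h(x)/\partial x^{(j)}|$. Derivatives enter only through the mean value inequality

$$|h(x)-h(z)|\le\sum_{j=1}^dL_j(h)\,|x^{(j)}-z^{(j)}|.\tag{2}$$

If some $\mathcal X^{(i)}$ is not an interval, the supremum is understood over the convex hull of $\mathcal X$. Hayashi et al. (2022) need the same reading in their Inequalities (10) and (18).

### 3.2 Framework

In iteration $t$, the learner submits $q_t=(I_t,x^{I_t})$. The variables in $\bar I_t$ are drawn from a fixed input distribution $P$, conditioned on the specified values. The learner sees the completed input $X_t$ and $y_t=f(X_t)+\epsilon_t$. The value of a query for a fixed function $h$ is

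$$V(h,q)=\mathbb E_{X\sim P}[h(X)\mid X^I=x^I].$$

As in the original formulation, maxima over queries are assumed to be attained, and ties are broken measurably.

Let $\mathcal D_{t-1}$ denote the queries, inputs, and outputs before iteration $t$. Both algorithms draw a fresh posterior sample $g_t$ and compute $q_t$ from $(\mathcal D_{t-1},g_t)$. Given $\mathcal D_{t-1}$, the functions $f$ and $g_t$ are independent and identically distributed. In particular, *the unconditional law of $g_t$ is the prior*.

### 3.3 Regret

The Bayes regret is

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_qV(f,q)-V(f,q_t)\Big].$$

Let $\Delta_t=\max_qV(g_t,q)-V(g_t,q_t)$ be the suboptimality of $q_t$ for the sampled function. Since $f$ and $g_t$ have the same law, $\mathbb E[\max_qV(f,q)]=\mathbb E[\max_qV(g_t,q)]$. Since the completion of $q_t$ is a fresh draw, $\mathbb E[V(g_t-f,q_t)]=\mathbb E[(g_t-f)(X_t)]$. Therefore,

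$$\mathrm{BayesRegret}(T)=\underbrace{\sum_{t=1}^T\mathbb E[(g_t-f)(X_t)]}_{\text{function estimation}}+\underbrace{\sum_{t=1}^T\mathbb E[\Delta_t]}_{\text{distribution estimation}}.\tag{3}$$

All these expectations are finite by (2) and Assumption (4) below.

## 4 Algorithms

The algorithms and the orders of growth in this section are due to Hayashi et al. (2022). We keep their numbering of the theorems.

### 4.1 TSPSQ-KNOWN for known input distribution

#### 4.1.1 Acquisition function

When $P$ is known, the learner chooses $q_t\in\operatorname{argmax}_qV(g_t,q)$, so that $\Delta_t=0$. Standard Thompson sampling is the case $\mathcal I=\{[d]\}$.

#### 4.1.2 Regret bound

**Theorem 1** *Assume $k\le1$ and that, for some $a',b'>0$,*

$$\mathbb P(L_j(f)>l)\le a'e^{-(l/b')^2}\qquad\text{for all }l>0,\ j\in[d].\tag{4}$$

*For any input distribution and any $T\ge2$, TSPSQ-KNOWN satisfies*

$$\mathrm{BayesRegret}(T)\le2\sqrt{CdT\gamma_T\log T}+\sqrt\pi\,a'b'd.\tag{5}$$

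*In particular, its regret is $O(\sqrt{dT\gamma_T\log T})$.*

The proof, given in Appendix A, bounds $g_t-f$ over the whole domain by a multiple of the posterior variance plus a remainder of small mean. Inequality (1) then applies directly to the evaluated inputs.

### 4.2 TSPSQ-UNKNOWN for unknown input distribution

#### 4.2.1 Acquisition function

Now let $P$ be a product of unknown marginals with distribution functions $F_1,\dots,F_d$. The marginals are arbitrary and may have atoms. Let $n_{t,i}$ count the iterations before $t$ in which variable $i$ was uncontrolled. Define $\hat V_t$ like $V$, with each $F_i$ replaced by the empirical distribution of those $n_{t,i}$ observations. The learner chooses

$$q_t\in\operatorname*{argmax}_{q=(I,x^I)}\big\{\hat V_t(g_t,q)+\alpha_tw_t(q)\big\},\qquad w_t(q)=\sum_{i\in\bar I}\frac1{\sqrt{n_{t,i}}}.\tag{6}$$

The original description leaves zero counts unspecified. We follow the usual convention that a query has score $+\infty$ if $n_{t,i}=0$ for some $i\in\bar I$. Choosing such a query makes at least one more count positive, so all counts occurring in (6) are positive for $t>d$. The proof covers any other initialization in the first $d$ iterations that has this property.

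#### 4.2.2 Regret bound

**Theorem 2** *Assume $k\le1$, Assumption (4), and that, for some $a,b>0$,*

$$\mathbb P\Big(\sup_{x\in\mathcal X}|f(x)|>l\Big)\le ae^{-(l/b)^2}\qquad\text{for all }l>0.\tag{7}$$

*Let the input variables be independent, and let $\alpha_t=2b'\log t$. For any $T\ge2$, TSPSQ-UNKNOWN satisfies*

$$\mathrm{BayesRegret}(T)\le2\sqrt{CdT\gamma_T\log T}+8b'\sqrt{dmT}\,\log T+c\min\{d,T\},\tag{8}$$

*where $c=\sqrt\pi(ab+a'b')+2(a'+1)b'$. In particular,*

$$\mathrm{BayesRegret}(T)=O\Big(\sqrt{dT\log T}\big(\sqrt{\gamma_T}+\sqrt{m\log T}\big)\Big).$$

Appendix A already bounds the first sum in (3). Appendix B bounds the second by twice the total bonus, up to a term independent of $T$.

The last statement follows from (8) because $\min\{d,T\}\le\sqrt{dT}$. For $m\ge1$, the implied constant depends only on $a,b,a',b'$, and $\sigma$, so the bound is uniform in $d$, $m$, and $T$. For $m=0$, the two algorithms coincide and Theorem 1 applies.

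## 5 Related work

The only earlier proof of Theorem 2 known to us is that of Hayashi et al. (2022). Later work on partially specified queries introduces costs and analyzes different algorithms (Tay et al. 2023; Hoang et al. 2024). We retain two ideas of the original proof: controlling the distribution error by derivative bounds and one-dimensional empirical errors, and summing the bonuses variable by variable. Its truncations and series estimates, displays (17)–(29) there, are replaced by (10)–(12) below.

Two steps of the original proof need further justification, and neither occurs here. One applies the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on a sample count that depends on the samples. The other applies (1) to rounded inputs, although the posterior is updated at the unrounded ones. Takeno et al. (2024) pointed out this second issue in the analysis of Kandasamy et al. (2018).

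The closest predecessor of Appendix A is the analysis of standard Thompson sampling by Takeno et al. (2024). It also starts from the mean of $g_t-f$ at the evaluated input. It resolves the rounding issue with a Lipschitz estimate for $\sigma_{t-1}$, proved by Kusakawa et al. (2022) for linear, Gaussian, and Matérn kernels. Takeno and Iwazaki (2026) use the same estimate, and Sandberg et al. (2025) bound the rounding error of the UCB for Lipschitz kernels. Our choice of representatives makes such estimates unnecessary.

We have not seen this choice used for GP discretization, but it has relatives. Dong and Van Roy (2018) use history-dependent representatives of cells in an information-theoretic analysis. Agrawal and Goyal (2013) single out the arm of smallest variance among the unsaturated arms.

The other ingredients are standard. Identity (3) is the posterior sampling principle of Russo and Van Roy (2014), in the form used by Osband et al. (2013). Bounding a maximum with a negative quadratic term by exponential moments is familiar from offset complexities (Liang et al. 2015). We also use the optimism argument (Auer et al. 2002), samples drawn in advance (Lattimore and Szepesvári 2020, Sect. 4.6), and the quantile coupling behind the one-dimensional Wasserstein distance (Vallender 1974). Micheli et al. (2025) use Wasserstein distances for BO with uncertain context distributions.

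## 6 Conclusion

Both regret bounds for BOPSQ follow from identity (3). Its first term is bounded by a Gaussian exponential moment at the minimum-variance points of the cells. Its second term vanishes when the input distribution is known, and otherwise is bounded by the total bonus and one tail integral. We have not tried to improve the rates, and we make no claim that they are optimal.

## A Proof of Theorem 1

Since $\Delta_t=0$ for TSPSQ-KNOWN, Theorem 1 follows from (3) and the next lemma.

**Lemma 1** *Under the assumptions of Theorem 1, either algorithm satisfies*

$$\sum_{t=1}^T\mathbb E[(g_t-f)(X_t)]\le2\sqrt{CdT\gamma_T\log T}+\sqrt\pi\,a'b'd.$$

*Proof* Cover $[0,1]^d$ by $T^d$ closed cubes of side $1/T$, and call their nonempty intersections with $\mathcal X$ cells. Fix $\lambda>0$ and $t$, and condition on $\mathcal D_{t-1}$. In each cell, choose a point minimizing $\sigma_{t-1}$. Let $\mathcal Z_t$ be the set of chosen points, and put

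$$M_t=\max_{z\in\mathcal Z_t}\big\{(g_t-f)(z)-\lambda\sigma_{t-1}^2(z)\big\}.$$

Under the conditioning, $\mathcal Z_t$ is fixed and $(g_t-f)(z)\sim\mathcal N(0,2\sigma_{t-1}^2(z))$. Hence

$$\mathbb E[e^{\lambda M_t}\mid\mathcal D_{t-1}]\le\sum_{z\in\mathcal Z_t}\mathbb E\big[e^{\lambda(g_t-f)(z)-\lambda^2\sigma_{t-1}^2(z)}\mid\mathcal D_{t-1}\big]=|\mathcal Z_t|\le T^d,$$

and Jensen's inequality gives $\mathbb E[M_t]\le(d\log T)/\lambda$.

The chosen point $z$ of a cell containing $X_t$ satisfies $\sigma_{t-1}(z)\le\sigma_{t-1}(X_t)$. By (2), therefore,

$$(g_t-f)(X_t)\le M_t+\lambda\sigma_{t-1}^2(X_t)+\frac1T\sum_{j=1}^d\big(L_j(g_t)+L_j(f)\big).\tag{9}$$

Integrating (4) gives $\mathbb E[L_j(g_t)]=\mathbb E[L_j(f)]\le\sqrt\pi\,a'b'/2$. We sum (9) over $t$, apply (1), and take expectations:

$$\sum_{t=1}^T\mathbb E[(g_t-f)(X_t)]\le\frac{dT\log T}{\lambda}+\lambda C\gamma_T+\sqrt\pi\,a'b'd.$$

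Taking the infimum over $\lambda>0$ proves the lemma. $\square$

## B Proof of Theorem 2

Integrating (7) gives $\mathbb E[2\sup|f|]\le\sqrt\pi\,ab$. This bounds the expected regret of one iteration and proves (8) for $T\le d$. Because $g_t$ has the law of $f$, it also gives $\mathbb E[\Delta_t]\le\sqrt\pi\,ab$, which we use for $t\le d$. From now on, let $d<t\le T$.

**Empirical marginals.** For each $i$, draw in advance an i.i.d. sequence from $F_i$, independently of everything else. Reveal its next unused entry whenever variable $i$ is uncontrolled. Since $P$ is a product distribution, this does not change the law of the run. Let $\hat F_{i,n}$ be the empirical distribution function of the first $n$ entries, and put

$$W_{i,n}=\int_0^1|\hat F_{i,n}(v)-F_i(v)|\,dv.$$

Hoeffding's lemma (Hoeffding 1963) states that $\mathbb E[e^{\theta(B-\mathbb EB)}]\le e^{\theta^2/8}$ for any random variable $B\in[0,1]$ and any $\theta\in\mathbb R$. For fixed $n$ and $v$, the value $\hat F_{i,n}(v)$ is an average of $n$ independent indicators with mean $F_i(v)$. Jensen's inequality and $e^{|u|}\le e^u+e^{-u}$ thus give, for $\theta>0$,

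$$\mathbb E\big[e^{\theta\sqrt nW_{i,n}}\big]\le\int_0^1\mathbb E\big[e^{\theta\sqrt n|\hat F_{i,n}(v)-F_i(v)|}\big]dv\le2e^{\theta^2/8}.$$

Markov's inequality with $\theta=4u$ yields

$$\mathbb P(\sqrt n\,W_{i,n}>u)\le2e^{-2u^2}\qquad(u>0).\tag{10}$$

**A sufficient bonus coefficient.** Define

$$K_t=\Big(\max_{j\in[d]}L_j(g_t)\Big)\Big(\max_{i\in[d],\,n\in[t]}\sqrt n\,W_{i,n}\Big).$$

Fix the data and $g_t$. Couple each $F_i$ with $\hat F_{i,n_{t,i}}$ by evaluating both quantile functions at one uniform random variable, independently across $i$. The coupled values differ in mean absolute value by the area between the two distribution functions, which is $W_{i,n_{t,i}}$. By (2), every query $q=(I,x^I)$ then satisfies

$$|V(g_t,q)-\hat V_t(g_t,q)|\le\sum_{i\in\bar I}L_i(g_t)\,W_{i,n_{t,i}}\le K_t\,w_t(q).\tag{11}$$

If $K_t>b's$ with $s>0$, then the first factor of $K_t$ exceeds $b'\sqrt s$ or the second exceeds $\sqrt s$. A union bound with (4) and (10) gives $\mathbb P(K_t>b's)\le da'e^{-s}+2dt\,e^{-2s}$. Since $\alpha_t=2b'\log t$,

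$$\mathbb E[(K_t-\alpha_t)_+]=b'\int_{2\log t}^\infty\mathbb P(K_t>b's)\,ds\le b'd\Big(\frac{a'}{t^2}+\frac1{t^3}\Big)\le\frac{(a'+1)b'd}{t^2}.\tag{12}$$

**Optimism.** Let $q$ maximize $V(g_t,\cdot)$. We use (11), then (6), and finally $w_t\le m$:

$$\begin{aligned}
\Delta_t&\le\hat V_t(g_t,q)-\hat V_t(g_t,q_t)+K_t\big(w_t(q)+w_t(q_t)\big)\\
&\le\alpha_t\big(w_t(q_t)-w_t(q)\big)+K_t\big(w_t(q)+w_t(q_t)\big)\\
&=2\alpha_tw_t(q_t)+(K_t-\alpha_t)\big(w_t(q)+w_t(q_t)\big)\\
&\le2\alpha_Tw_t(q_t)+2m(K_t-\alpha_t)_+.
\end{aligned}\tag{13}$$

**Summation.** Let $N_i$ be the number of iterations $d<t\le T$ with $i\in\bar I_t$, so that $\sum_iN_i\le mT$. In those iterations, the counts $n_{t,i}$ are distinct positive integers. With the Cauchy–Schwarz inequality in the last step, we get

$$\sum_{t=d+1}^Tw_t(q_t)\le\sum_{i=1}^d\sum_{n=1}^{N_i}\frac1{\sqrt n}\le2\sum_{i=1}^d\sqrt{N_i}\le2\sqrt{dmT}.\tag{14}$$

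Combining (12)–(14) with $\sum_{t>d}t^{-2}\le1/d$, and adding the first $d$ iterations, we obtain

$$\sum_{t=1}^T\mathbb E[\Delta_t]\le\sqrt\pi\,ab\,d+8b'\sqrt{dmT}\,\log T+2(a'+1)b'm.$$

Substituting this bound and Lemma 1 into (3), and using $m\le d$, proves (8). $\square$
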